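# Churn Reduction over Many Releases: Distill Once, Then Blend

Claude

*Autonomous unpublished manuscript*

## Abstract

When every release of a model must stay within a churn budget, a large improvement takes many releases. Jiang et al. (2022) showed that distilling from the deployed model is the best way to spend the budget once. We ask whether it is also the fastest way to reach a target risk, compared with a planner who chooses every model along the way, including the last.

For cross-entropy on a convex hypothesis class it is not. With budget $\epsilon$, repeated distillation can need $\Omega(\sqrt{\log(1/\epsilon)})$ times the optimal number of releases, and this order is tight. Distilling only once and then gradually blending the result into the base model needs at most $\pi/2$ times the optimum, up to a logarithmic additive term. On the class of all classifiers the two methods coincide, and the factor is $\pi/\sqrt8\approx1.11$ for every target risk. Both constants are sharp. A universal constant holds for all smooth convex proper scoring functions, and none exists without convexity.

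## 1 Introduction

Production models improve through a series of launches. Each candidate is compared with the model it would replace, and one whose predictions differ too much is costly to validate and may disturb downstream systems. Jiang et al. (2022) formalize one launch as risk minimization under a constraint on this difference, the *churn*. They prove that the solution is obtained by distillation, with the deployed model as the teacher.

If the budget is tight, one launch will not deliver the desired accuracy, and the relevant cost becomes the number of launches. The obvious policy is to distill again from each new release. Every step of this policy is optimal, but the best model for today may be a poor starting point for tomorrow. We determine how many releases this myopia can waste, and how to avoid the waste.

Our contributions are the following:

- One distillation followed by blending is within a factor $\pi/2$ of the optimal schedule on every convex class with bounded loss. The constant is sharp (Theorem 2).
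- Repeated distillation can lose a factor $\sqrt{\log(1/\epsilon)}$ on such classes, and we give a matching upper bound (Theorem 4).
- On the class of all classifiers, the sharp factor is $\pi/\sqrt8$, even though the planner may choose a different final model (Theorem 5).
- Convexity of the scoring function, which is not needed to analyze one release on the class of all classifiers, guarantees a constant factor over many releases. It cannot be dropped (Theorem 6).

The upper bounds hold at finite $\epsilon$ and do not depend on the number of labels or the dimension of the class.

## 2 Related Works

**Prediction Churn.** Milani Fard et al. (2016) reduce churn by modifying the training labels. Goh et al. (2016) and Cotter et al. (2019) impose it as a constraint. We adopt the framework of Jiang et al. (2022), whose guarantees concern one update. We are not aware of an earlier comparison between distillation and the optimal multi-release schedule.

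**Lengths of Mixture Paths.** Gelman and Meng (1998) identify the optimal path for path sampling. Chehab et al. (2023) show that a trigonometrically scheduled mixture approaches it when the endpoints have vanishing overlap.

The closest work is by Sharon and Kuhnle (2026). They study how much longer the mixture geodesic is than a shortest Fisher path with the same endpoints, and relate this to a per-step budget. The limit of Theorem 5 at zero excess risk is a fixed-endpoint statement of that kind, and we claim no novelty for that case or for the value of its constant. Our planner may stop anywhere in a sublevel set of the risk, so a fixed-endpoint bound does not control it. We also treat restricted classes and general scoring functions.

Nesterov and Todd (2002) and Nesterov and Nemirovski (2008) make analogous comparisons for the central paths of interior-point methods.

**Greedy Steps in a Ball.** Repeated distillation is a Bregman version of the ball-proximal point method (Carmon et al., 2020; Gruntkowska et al., 2025). The contraction bound in these works has a logarithmic overhead over the distance to the optimum, where Theorem 4 has the square root of a logarithm. Our lower bound adapts the idea of coordinates moving on separate time scales from Gupta et al. (2021). Our upper bound starts from the usual potential for entropic proximal methods (Iusem et al., 1994).

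## 3 Distillation for Constraining Churn at Every Release

A classifier is a map $h:\mathcal X\to\Delta_m$. Let $p$ be the conditional class probabilities, and let $g$ be the base model, a member of a convex class $\mathcal H$. For a strictly proper scoring function $\phi$, the churn from $u$ to $v$ and the excess risk of $h$ are

$$C(u,v)=\mathbf E_x\big[u(x)\cdot(\phi(v(x))-\phi(u(x)))\big],\qquad R(h)=C(p,h).$$

The data distribution is fixed and arbitrary. In particular, it may be the empirical distribution of a training sample. We assume that the minima below are attained.

A *schedule* is a sequence $g=h_0,h_1,\dots$ in $\mathcal H$ with $C(h_{t-1},h_t)\le\epsilon$ for all $t$. For a target $r<R(g)$, let $N^*=N^*(r)$ be the least $N$ for which some schedule has $R(h_N)\le r$. We assume that $N^*$ is finite, and write

$$\bar N=N^*+1+\log N^*.$$

Until Section 4.4 we use cross-entropy, $\phi_y(u)=-\log u_y$, so that $C$ is the expected KL divergence. Write $\langle f\rangle=\mathbf E_x\sum_y f_y(x)$, with operations taken entrywise, and let $\mathrm{Hel}^2(u,v)=\langle(\sqrt u-\sqrt v)^2\rangle$. The segment $u_s=(1-s)u+sv$ has Fisher information and length

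$$I(s)=\Big\langle\frac{(v-u)^2}{u_s}\Big\rangle,\qquad L(u,v)=\int_0^1\sqrt{I(s)}\,ds.$$

### 3.1 A Limit on Every Schedule

One release can move a Hellinger distance close to $\sqrt\epsilon$. Over many releases, the attainable speed is only $\sqrt{\epsilon/2}$.

**Proposition 1.** *Every schedule satisfies $\mathrm{Hel}(g,h_N)\le\sqrt{\epsilon/2}\,(N+1+\log N)$ for all $N\ge1$.*

### 3.2 Distillation-based Approaches

Distillation from a teacher $u$ with weight $\lambda$ minimizes, over $h\in\mathcal H$,

$$\lambda R(h)+(1-\lambda)C(u,h)=C\big(\lambda p+(1-\lambda)u,\;h\big)+\text{const}.\tag{1}$$

*Repeated distillation* takes $u=h_{t-1}$ and tunes $\lambda$ to the budget. That is,

$$h_t\in\operatorname{argmin}\{R(h):h\in\mathcal H,\ C(h_{t-1},h)\le\epsilon\}.$$

Let $N_{\rm rep}(r)$ be the first $t$ with $R(h_t)\le r$. The alternative is to tune $\lambda$ to the target.

> **Algorithm 1: Distill Once, Then Blend**
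>
> 1. Find $q\in\operatorname{argmin}\{C(g,h):h\in\mathcal H,\ R(h)\le r\}$.
> 2. Release models $(1-s)g+sq$, starting from $s=0$. At each release increase $s$ as far as the budget allows, until $s=1$.

Step 1 is a single distillation problem: any minimizer of (1) with $u=g$, $\lambda<1$ and excess risk $r$ solves it. Step 2 needs neither training nor labels. Let $N_{\rm blend}(r)$ be the number of releases.

Every model on the segment before $q$ has less churn from $g$ than $q$ does, so it misses the target. Since $R$ is convex, it follows that the risk never increases during the blend.

## 4 Theoretical Guarantees

### 4.1 Optimality Guarantees

Call $\mathcal H$ *$B$-bounded*, where $B\ge1$, if all its predicted probabilities are at least $e^{-B}$.

**Theorem 2.** *If $\mathcal H$ is convex and $B$-bounded, then*

$$N_{\rm blend}\le\frac\pi2\bar N+2+\frac14\log\big((B+4)\bar N^2\big)=\frac\pi2N^*+O\big(\log(2BN^*)\big).$$

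*For every $c<\pi/2$ there is such an instance on which $N_{\rm blend}>cN^*$ for all small $\epsilon$.*

Step 1 minimizes a KL divergence, while the number of releases is governed by Hellinger distance. These can differ by a factor that grows with $B$. The proof avoids that factor by bounding the Fisher information at every point of the blend in terms of the Hellinger distance to *any* model that meets the target.

Doubling removes the need to fix the target in advance.

**Corollary 3.** *Under the same assumptions, there is one schedule, made of blends between models distilled from $g$, that reaches every target $r$ within $O\big(N^*(r)+\log(2N^*(r))\log(2B)\big)$ releases.*

### 4.2 Advantage over Repeated Distillation

Repeated distillation has no constant-factor guarantee, even if it may miss the target by $\epsilon$.

**Theorem 4.** *(a) For every sufficiently small $\epsilon$ there is a binary problem with a convex $1$-bounded class and a target $r$ such that*

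$$N_{\rm rep}(r+\epsilon)\ge\tfrac1{12}\sqrt{\big\lfloor\tfrac13\log_2(1/\epsilon)\big\rfloor}\;N^*(r).$$

*(b) For every convex $B$-bounded class, with $X=\log(2+B/\epsilon)$,*

$$N_{\rm rep}(r+\epsilon)\le1+\max\big\{X,\ \bar N\sqrt{(B+4)X}\big\}.$$

In the example for (a), distillation spends each budget on the few inputs where the immediate gain is largest. Churn is locally quadratic, so moving all inputs together is cheaper. Keeping $g$ as the teacher and slowly increasing $\lambda$ traces the same slow path.

### 4.3 The Universal Hypothesis Class

Now let $\mathcal H$ contain all classifiers. By (1), repeated distillation walks along the segment from $g$ to $p$, and $N_{\rm rep}=N_{\rm blend}$. The planner has two advantages: it can follow a curved path, and it can stop at a nearer model with the same risk. In the worst case, the two together are worth no more than the first alone.

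**Theorem 5.** *Let $\mathcal H$ contain all classifiers, let $g$ have positive entries, and let $0<r<R(g)<\infty$. Let $q$ be the point of the segment from $g$ to $p$ with $R(q)=r$. Then*

$$L(g,q)\le\frac{\pi}{\sqrt2}\,\mathrm{Hel}(g,h)\qquad\text{for every }h\text{ with }R(h)\le r,\tag{2}$$

*and*

$$N_{\rm rep}\le\frac{\pi}{\sqrt8}N^*+O\big(\log(2+N^*+\epsilon/r)\big).$$

*The constant $\pi/\sqrt8$ cannot be reduced.*

### 4.4 Other Scoring Functions

In this subsection $\mathcal X$ is finite, and $p$ and all classifiers take values in the interior of $\Delta_m$.

**Theorem 6.** *(a) Let $\phi$ be strictly proper, with every $\phi_y$ convex and twice continuously differentiable in the interior of $\Delta_m$. For every convex $\mathcal H$,*

$$N_{\rm blend}\le167N^*+2+\tfrac14\log_+\big(C(g,q)/\epsilon\big).$$

*On the universal class, the same bound holds for $N_{\rm rep}$.*

*(b) For every $c$ there is a smooth, bounded, strictly proper binary scoring function, and a problem on the universal class, with $N_{\rm rep}=N_{\rm blend}>cN^*$ for all small $\epsilon$.*

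We have not optimized the constant in (a).

**Conclusion:** Over many releases, distillation chooses a good destination but can choose a poor route. Blending toward one distilled model is within a constant factor of every schedule. These results concern soft churn, exact optimization and a fixed distribution. We report no experiments, and non-convex classes remain open.

## A Proofs

Let $k(a,b)=a\log(a/b)-a+b$, so that $C(u,v)=\langle k(u,v)\rangle$ for cross-entropy. Throughout, $h^*$ is the last model of an optimal schedule.

### A.1 Proof of Proposition 1

Fix $t$, and put $u=\sqrt{h_{t-1}}$, $v=\sqrt{h_t}$, $w=\sqrt g$ and $D_t=\mathrm{Hel}(g,h_t)$. Entrywise,

$$k(u^2,v^2)=\int_u^v2(z-u)(1+u/z)\,dz\ \ge\ (v-u)^2/\theta,$$

where $\theta=\frac12$ if $v\le u$, and $\theta=\frac{v}{u+v}=\frac12+\frac{v-u}{2(u+v)}$ otherwise.

Let $F$ be the set of entries where $(v-u)(u+v-2w)>0$, and let

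$$S=\langle\mathbf 1_F\,(v-u)(u+v-2w)\rangle\ \ge\ D_t^2-D_{t-1}^2.$$

On $F$ we have

$$\theta(u+v-2w)^2\le\tfrac12(u+v-2w)^2+\tfrac12(v-u)(u+v-2w).$$

This is immediate if $v<u$. If $v>u$, it follows from $0<u+v-2w\le u+v$. The Cauchy–Schwarz and triangle inequalities now give

$$S^2\le\tfrac\epsilon2\big[(D_t+D_{t-1})^2+S\big],\qquad\text{so}\qquad S\le\sqrt{\epsilon/2}\,(D_t+D_{t-1})+\epsilon/2.$$

Set $\delta_t=D_t/\sqrt{\epsilon/2}$. Either $\delta_t\le t$, or the last inequality gives $\delta_t\le\delta_{t-1}+1+1/t$. By induction, $\delta_N\le N+\sum_{t\le N}1/t\le N+1+\log N$. ∎

### A.2 Walking along a Segment

Along any segment $u_s=(1-s)u+sv$,

$$sI(s)\text{ is nondecreasing},\qquad(1-s)I(s)\text{ is nonincreasing},\tag{3}$$

$$C(u_a,u_b)=\int_a^b(s-a)I(s)\,ds,\tag{4}$$

$$s(1-s)I(s)\le\mathrm{Hel}^2(u,v).\tag{5}$$

Property (3) holds entrywise, and (4) follows by differentiating in $b$. For (5), use $(\sqrt u+\sqrt v)^2\le u_s/(s(1-s))$.

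The *walk* from $u$ to $v$ takes the longest step along the segment that the budget permits.

**Lemma 7.** *For $\lambda<1$, the walk reaches or passes $u_\lambda$ within*

$$1+\frac{L(u,u_\lambda)}{\sqrt{2\epsilon}}+\frac14\log\frac1{1-\lambda}$$

*steps. It reaches $v$ within $2+L(u,v)/\sqrt{2\epsilon}+\frac14\log_+(C(u,v)/\epsilon)$ steps.*

*Proof.* A step from $s_0$ to $s_1<\lambda$ has churn exactly $\epsilon$. For $s\in[s_0,s_1]$, put $\ell(s)=\int_{s_0}^s\sqrt I$, $a=\sqrt{1-s_0}$ and $b=\sqrt{1-s}$. By (3), $\ell(s)\ge2b(a-b)\sqrt{I(s)}$. Since $s-s_0\le2a(a-b)$, this gives $(s-s_0)\sqrt{I(s)}\le(a/b)\,\ell(s)$. Then (4) yields

$$\epsilon\le\sqrt{\frac{1-s_0}{1-s_1}}\;\frac{\ell(s_1)^2}{2},$$

and therefore

$$\frac{\ell(s_1)}{\sqrt{2\epsilon}}\ge\Big(\frac{1-s_1}{1-s_0}\Big)^{1/4}\ge1-\frac14\log\frac{1-s_0}{1-s_1}.$$

Summing over these steps proves the first claim.

The second claim is trivial if $C(u,v)\le\epsilon$. Otherwise take $1-\lambda=\epsilon/C(u,v)$. Convexity of $C$ in its first argument gives $C(u_s,v)\le\epsilon$ for $s\ge\lambda$, so one more step suffices. ∎

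**Lemma 8.** *Suppose $u,v$ have entries at least $e^{-B}$, and $s(1-s)I(s)\le A$ for all $s$. Then $L(u,v)\le\pi\sqrt A$ and $C(u,v)\le(B+4)A$.*

*Proof.* The first bound follows from $\int_0^1(s(1-s))^{-1/2}ds=\pi$. For the second, $C(u,v)=\int_0^1sI(s)\,ds$. Use $sI(s)\le A/(1-s)$ on $[0,1-e^{-B}]$, and $I(s)\le e^BI(\frac12)\le4e^BA$ on the rest. ∎

Our examples use one further fact. Suppose $\mathcal X$ is finite, and fix a smooth regular arc of classifiers with positive entries. By Taylor expansion, a short piece of length $\ell$ has churn $(1+o(1))\ell^2/2$, uniformly along the arc. Walking the arc therefore takes

$$(\text{length}+o(1))/\sqrt{2\epsilon}\quad\text{releases as }\epsilon\to0.\tag{6}$$

### A.3 Proof of Theorem 2 and Corollary 3

**Lemma 9.** *Let $q$ be as in Algorithm 1, and let $h\in\mathcal H$ have $R(h)\le r$. Along the segment from $g$ to $q$,*

$$s(1-s)I(s)\le\mathrm{Hel}^2(g,h)\qquad\text{for all }s\in(0,1).$$

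*Proof.* The feasible set in Step 1 is convex, so the derivative of $C(g,\cdot)$ at $q$ toward $h$ is nonnegative. This says that $\langle gh/q\rangle\le1$, the familiar condition for a reverse information projection (Li, 1999).

Put $q_s=(1-s)g+sq$ and $w=q_s/q$. Then $\langle hw\rangle=s+(1-s)\langle gh/q\rangle\le1$. Using $2\sqrt{gh}\le hw+g/w$,

$$\mathrm{Hel}^2(g,h)=2-2\langle\sqrt{gh}\rangle\ \ge\ 1-\Big\langle\frac{gq}{q_s}\Big\rangle=\Big\langle\frac{q_sq_{1-s}-gq}{q_s}\Big\rangle.$$

Finally, $q_sq_{1-s}-gq=s(1-s)(q-g)^2$. ∎

**Upper bound.** Apply Lemma 9 with $h=h^*$. By Proposition 1, the hypothesis of Lemma 8 holds with $A=\epsilon\bar N^2/2$. Thus $L(g,q)/\sqrt{2\epsilon}\le\pi\bar N/2$ and $C(g,q)/\epsilon\le(B+4)\bar N^2$. Lemma 7 gives the result.

**Sharpness.** Take one input, four labels and $p=(0,0,0,1)$. For $0<b<a<1$ and small $\delta>0$, let

$$g=(\delta,a,*,\delta),\qquad q=(b,\delta,*,2\delta),\qquad h=(\delta,\delta^2,*,2\delta),$$

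where each $*$ is the remaining mass. Let $\mathcal H$ be their convex hull, and let $r=-\log(2\delta)$.

The models that meet the target form the edge from $q$ to $h$. As $\delta\to0$, we have $\langle gh/q\rangle\to(1-a)/(1-b)<1$. For small $\delta$, Step 1 therefore selects $q$. The planner can instead walk to $h$, so (6) gives

$$\liminf_{\epsilon\to0}N_{\rm blend}/N^*\ge L(g,q)/L(g,h).$$

By (5) and dominated convergence, $L$ is continuous in its endpoints. Letting $\delta\to0$ and then $b\to a$, the ratio tends to $\pi\sqrt a/(2\arcsin\sqrt a)$. This tends to $\pi/2$ as $a\to0$. ∎

**Proof of Corollary 3.** For $j\ge0$, let $r_j$ be the least excess risk attainable in $2^j$ releases. Let $q_j$ be the output of Step 1 for the target $r_j$, and set $q_{-1}=g$. Walk through $q_{-1},q_0,q_1,\dots$ in order.

Every segment satisfies $\mathrm{Hel}^2(u,v)\le I(\frac12)/2$. Lemma 9 and Proposition 1 thus give $\mathrm{Hel}(g,q_j)=O(2^j\sqrt\epsilon)$, and hence $\mathrm{Hel}(q_{j-1},q_j)=O(2^j\sqrt\epsilon)$. By (5) and Lemmas 7 and 8, leg $j$ takes $O(2^j+\log(2B))$ releases. Sum over $j\le\lceil\log_2N^*(r)\rceil$. ∎

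### A.4 Proof of Theorem 4

The previous release is strictly feasible at each step. By Lagrange duality, $h_t$ minimizes $R+\mu_tC(h_{t-1},\cdot)$ over $\mathcal H$ for some $\mu_t\ge0$, and the constraint is tight if $\mu_t>0$.

**(a)** Let $K=\lfloor\frac13\log_2(1/\epsilon)\rfloor$ and $\xi=2^{-K-2}$. Define $\delta>0$ by $\epsilon=2\xi^2\delta^2/K$. For small $\epsilon$ we have $\delta\le\frac14$.

Take $K$ equally likely inputs, and identify a classifier with its probability of the first label. Let

$$\mathcal H=\{h:h(i)=\tfrac12+\xi v_i,\ v\in[0,1]^K\},\qquad g(i)=\tfrac12,\qquad p(i)=\tfrac12+\xi2^i.$$

This class is $1$-bounded. Let $r$ be the excess risk at $v=(1,\dots,1)$.

Moving every $v_i$ by $1/N$ has churn at most $8\xi^2/N^2$, because KL is at most $\chi^2$. Hence $N^*\le\lceil2\sqrt K/\delta\rceil\le3\sqrt K/\delta$.

By (1), a distillation step replaces $v_i$ by $\min\{1,\lambda2^i+(1-\lambda)v_i\}$. By induction, every release has the form $v_i=\min\{1,s2^i\}$, with $s$ nondecreasing over time.

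Consider a step from $s$ to $s'$. Pinsker's inequality gives $(2\xi^2/K)\sum_i(\Delta v_i)^2\le\epsilon$, so every increment is at most $\delta$. Coordinates already at $1$ do not move, and the others are of two kinds.

- Coordinates with $s'2^i\le1$ have increments in geometric progression, with sum at most $2\delta$.
- A coordinate with $s2^i<1<s'2^i$ must have $s2^i\in[\frac34,1)$, so there is at most one.

Thus $\sum_iv_i$ grows by at most $3\delta$ per release.

On the other hand,

$$R(h)-r=\frac1K\sum_i\int_{h(i)}^{1/2+\xi}\frac{p(i)-z}{z(1-z)}\,dz\ \ge\ \frac{2\xi^2}{K}\sum_i(1-v_i)^2.$$

So $R(h)\le r+\epsilon$ forces every $v_i\ge1-\delta\ge\frac34$. Therefore $N_{\rm rep}(r+\epsilon)\ge K/(4\delta)\ge\sqrt K\,N^*/12$.

**(b)** Let $\Delta_t=R(h_t)-R(h^*)$, and suppose $\Delta_n>\epsilon$. For $1\le t\le n$, the model $h_t$ does not minimize $R$, so $\mu_t>0$. Comparing $h_t$ with $h_{t-1}$ gives $\mu_t\epsilon\le\Delta_{t-1}-\Delta_t$.

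First-order optimality toward $h^*$, with $\log z\le z-1$ applied twice, gives

$$\Delta_t\le\Big\langle\frac{ph^*}{h_t}\Big\rangle-1\le\mu_t\Big(1-\Big\langle\frac{h_{t-1}h^*}{h_t}\Big\rangle\Big)\le\mu_t\Big\langle h^*\log\frac{h_t}{h_{t-1}}\Big\rangle.$$

Divide by $\mu_t$ and sum over $t$. The right side telescopes to at most $C(h^*,g)$. By (5), Lemma 8 and Proposition 1,

$$\sum_{t=1}^n\frac{\Delta_t}{\Delta_{t-1}-\Delta_t}\le\frac{C(h^*,g)}{\epsilon}\le\frac{(B+4)\bar N^2}{2}.$$

The summands equal $1/(e^{x_t}-1)$, where $x_t=\log(\Delta_{t-1}/\Delta_t)$. Since $\Delta_0\le B$, we have $\sum_tx_t\le X$. By Jensen's inequality the sum is at least $n/(e^{X/n}-1)$, which is at least $n^2/(2X)$ when $n\ge X$. Hence $n\le\max\{X,\bar N\sqrt{(B+4)X}\}$. ∎

### A.5 Proof of Theorem 5

Write $q=(1-\lambda)g+\lambda p$ with $0<\lambda<1$, and let $I$ refer to the segment from $g$ to $p$. Set

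$$c=\sqrt{1-\lambda},\qquad\alpha=1-c,\qquad\mu=\frac\alpha c,\qquad\tau(s)^2=\frac{c^2}{4\alpha}\cdot\frac{s}{1-s}.$$

Let $Z$ have density $\frac4\pi\sqrt{1-v^2}$ on $[0,1]$, and define

$$V(s)=\mu(1-s)\,\mathbf P\big(Z\le\tau(s)\big).$$

The first lemma expresses the planner's best trade-off between distance and risk as an integral along the segment. It is an explicit instance of the integral representation of operator convex divergences (see Lesniewski and Ruskai, 1999), and we verify it directly.

**Lemma 10.** *For $a>0$ and $b\ge0$,*

$$\min_{z\ge0}\Big[(\sqrt z-\sqrt a)^2+\mu k(b,z)\Big]=\int_0^1V(s)\frac{(b-a)^2}{(1-s)a+sb}\,ds.$$

*In particular, $\int_0^1V(s)/(1-s)\,ds=\alpha$.*

*Proof.* By homogeneity, take $a=1$. Let $b>0$, $y=4\alpha b/c^2$ and $\rho=\sqrt{1+y}$, and call the left side $\psi(b)$. The minimizer solves $z-c\sqrt z=\alpha b$, so $\sqrt z=c(1+\rho)/2$. Hence

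$$\psi'(b)=\mu\log\frac bz,\qquad\psi''(b)=\frac\mu b\Big(1-\frac{\rho-1}{\rho}\Big)=\frac{\mu}{b\rho}.$$

On the right side, substitute $x=(1-s)/s$ and put $Y=c^2/(4\alpha Z^2)$. The integral becomes

$$\mu\,\mathbf E\int_0^Y\frac{x(b-1)^2}{(x+b)(1+x)^2}\,dx.$$

Its second derivative in $b$ is

$$\mu\,\mathbf E\int_0^Y\frac{2x\,dx}{(x+b)^3}=\frac\mu b\,\mathbf E\frac{Y^2}{(Y+b)^2}=\frac\mu b\,\mathbf E\,(1+yZ^2)^{-2}.$$

Substituting $Z=u/\sqrt{1+u^2}$ gives

$$\mathbf E\,(1+yZ^2)^{-2}=\frac4\pi\int_0^\infty\frac{du}{(1+\rho^2u^2)^2}=\frac1\rho.$$

So the two sides have equal second derivatives. Both vanish at $b=1$, as do their first derivatives, so they agree. The case $b=0$ follows by continuity. There the minimum is $\mu/(1+\mu)=\alpha$, which proves the last claim. ∎

Next we define a comparison weight. For $s\in(0,\lambda)$, put $z=\sqrt{1-s}\in(c,1)$ and

$$W(s)=\frac2\pi\,z\sqrt{\alpha^2-(z-c)^2}.$$

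Substitute $z=c+\alpha\cos\varphi$ with $0<\varphi<\pi/2$. Then $W=\frac2\pi z\alpha\sin\varphi$ and $ds=2z\alpha\sin\varphi\,d\varphi$, so

$$\int_0^\lambda\frac{ds}{W(s)}=\frac{\pi^2}{2},\qquad\int_0^\lambda\frac{W(s)}{1-s}\,ds=\alpha^2.\tag{7}$$

**Lemma 11.** *Let $\omega=V-W$ on $(0,\lambda)$, and let $\omega(s)=V(s)-\mu(1-s)$ on $[\lambda,1)$. Then $\int_0^1\omega(s)I(s)\,ds\ge0$.*

*Proof.* We first show that $\omega$ changes sign once, from positive to negative. Clearly $\omega\le0$ on $[\lambda,1)$.

On $(0,\lambda)$ we have $\tau^2\le(1+c)/4<1$. Put $f(\tau)=\int_0^1\sqrt{1-\tau^2v^2}\,dv$ and $U=\frac2\pi z\sqrt{\alpha(1-z^2)}$. Then

$$V=Uf(\tau),\qquad W^2=U^2\,\frac{1+z-2c}{\alpha(1+z)}=U^2\Big(1-\tau^2\frac{4z^2}{c(1+z)^2}\Big).$$

Therefore $V\ge W$ exactly when

$$\frac{1-f(\tau)^2}{\tau^2}\le\frac{4z^2}{c(1+z)^2}.\tag{8}$$

The function

$$f(\tau)^2=\int_0^1\!\!\int_0^1\sqrt{(1-\tau^2v^2)(1-\tau^2v'^2)}\,dv\,dv'$$

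is concave in $\tau^2$ and equals $1$ at $0$. So the left side of (8) is nondecreasing in $s$, while the right side is decreasing. As $s\to0$, the two sides tend to $1/3$ and $1/c$. Hence there is $s_0\in(0,\lambda]$ such that $\omega\ge0$ before $s_0$ and $\omega\le0$ after it.

By (3), $(1-s)I(s)$ is nonincreasing. Consequently

$$\int_0^1\omega I\,ds\ \ge\ (1-s_0)I(s_0)\int_0^1\frac{\omega(s)}{1-s}\,ds.$$

By Lemma 10 and (7), the last integral is $\alpha-\alpha^2-\mu c^2=0$. ∎

**Proof of (2).** Apply Lemma 10 entrywise with $a=g$ and $b=p$. For every $h$,

$$\mathrm{Hel}^2(g,h)+\mu R(h)\ge\int_0^1VI\,ds.$$

By (4), $r=\int_\lambda^1(1-s)I\,ds$. If $R(h)\le r$, then Lemma 11, Cauchy–Schwarz and (7) give

$$\mathrm{Hel}^2(g,h)\ \ge\ \int_0^\lambda WI\,ds+\int_0^1\omega I\,ds\ \ge\ \frac{2}{\pi^2}\Big(\int_0^\lambda\sqrt I\,ds\Big)^2=\frac2{\pi^2}L(g,q)^2.$$

**Counting releases.** Write $L=L(g,q)$. By (2) and Proposition 1, $L/\sqrt{2\epsilon}\le\pi\bar N/\sqrt8$.

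It remains to bound the logarithm in Lemma 7. If $\lambda\ge\frac12$, then (3) gives $r\le(1-\lambda)I(\frac12)/2$ and $L^2\ge I(\frac12)/8$. So in all cases

$$\frac1{1-\lambda}\le\max\Big\{2,\frac{4L^2}{r}\Big\}\le\max\Big\{2,\frac{\pi^2\epsilon\bar N^2}{r}\Big\}.$$

The first claim of Lemma 7 now gives the bound on $N_{\rm rep}$.

**Sharpness.** Take one input, with $g=(\delta,a,1-a-\delta)$ and $p=(a,\delta,1-a-\delta)$. The planner can follow the great circle from $\sqrt g$ to $\sqrt p$, whose Fisher length is $2\arccos\langle\sqrt{gp}\rangle$. Apply (6), and let $\epsilon\to0$, $r\to0$ and $\delta\to0$, in that order. In the limit, $N_{\rm rep}/N^*$ is at least $\pi\sqrt a/(2\arccos(1-a))$. This tends to $\pi/\sqrt8$ as $a\to0$. ∎

### A.6 Proof of Theorem 6

**(a)** Let $G(u)=-\mathbf E_x[u(x)\cdot\phi(u(x))]$, so that $C$ is the Bregman divergence of $G$. By properness, the derivative of $G$ in a tangent direction $v$ is $-\mathbf E_x[v\cdot\phi(u)]$. Hence $G$ is three times continuously differentiable.

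Let $Q(u)$ be its Hessian, and write $|v|_u^2=Q(u)(v,v)$. We now measure lengths in this metric, so that $I(s)=|v-u|_{u_s}^2$ along a segment.

The gradient of $C(a,\cdot)$ at $u$ is $Q(u)(u-a)$. Since $C(a,\cdot)$ is convex,

$$Q(u)+DQ(u)[u-a]\succeq0.\tag{9}$$

This is a form of the convexity criterion for proper losses in Williamson et al. (2016). It says that $t\,Q(a+t(u-a))$ is nondecreasing in $t$. In particular,

$$Q\big(tu+(1-t)a\big)\preceq Q(u)/t\qquad(0<t\le1).\tag{10}$$

Properties (3) and (4) therefore hold, and so does Lemma 7.

Define $S(u,v)=|v-u|_{(u+v)/2}$. We have

$$L(u,v)\le2|v-u|_v,\qquad L(u,v)\le2S(u,v)\le4\sqrt{C(u,v)}.\tag{11}$$

The first inequality uses $I(s)\le I(1)/s$. The second applies the first to both halves of the segment. The third uses (4) and $I(s)\ge I(\frac12)/2$.

*Step 1: $S(g,\cdot)$ is Lipschitz.* Let $\bar u=(g+u)/2$. By symmetry of third derivatives, the derivative of $S(g,u)^2$ in a direction $v$ is

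$$\big(2Q(\bar u)+DQ(\bar u)[\bar u-g]\big)(u-g,\,v).$$

Applying (9) at $\bar u$, with $a=g$ and with $a=u$, shows that this bilinear form lies between $Q(\bar u)$ and $3Q(\bar u)$. By (10), the derivative has absolute value at most $3S(g,u)\,|v|_{\bar u}\le3\sqrt2\,S(g,u)\,|v|_u$.

Hence $S(g,u)$ is at most $3/\sqrt2$ times the length of any polygonal path from $g$ to $u$. Applying this to the optimal schedule and using (11),

$$S(g,h^*)\le6\sqrt{2\epsilon}\,N^*.$$

*Step 2: $q$ is not much farther than $h^*$.* Put $u=(q+h^*)/2$ and $w=(g+q+h^*)/3$. The convex function $C(g,\cdot)$ is minimized at $q$ on the segment from $q$ to $h^*$. Therefore

$$Q(u)(u-g,\,h^*-u)\ge0.$$

The same expression is the derivative of $C(h^*,\cdot)$ at $u$ in the direction $g-u$. This function is also convex, and $w$ lies between $u$ and $g$. So $Q(w)(w-h^*,\,g-u)\ge0$.

With $A=q-g$ and $E=h^*-g$, this reads $Q(w)(A-2E,\,A+E)\le0$. By Cauchy–Schwarz, $|A|_w\le2|E|_w$.

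By (11) and (10), the path $g\to w\to q$ has length at most

$$\tfrac23\big(|A+E|_w+|2A-E|_w\big)\le\tfrac{16}3|E|_w\le\tfrac{16}3\sqrt{\tfrac32}\;S(g,h^*).$$

Step 1 then gives $S(g,q)\le8\sqrt3\,S(g,h^*)$.

Combining the two steps with (11), we obtain $L(g,q)/\sqrt{2\epsilon}\le96\sqrt3\,N^*<167N^*$. Lemma 7 proves the bound. On the universal class, (1) gives $N_{\rm rep}=N_{\rm blend}$.

**(b)** Fix $K$ and a smooth nonzero function $\beta\ge0$ supported in $[\frac12,\frac12+\frac1{4K}]$. Put $b=\int\sqrt\beta$. For $\Lambda>0$, take the binary proper scoring function whose negative Bayes risk has second derivative $1+\Lambda\beta$. It is smooth, bounded and strictly proper.

Take $K$ equally likely inputs, with $g(i)=\frac12-\frac i{4K}$ and $p(i)=g(i)+\frac12$. Identity (1) does not require convexity of $\phi$, so both methods follow the segment from $g$ to $p$.

Along this segment, the inputs cross the support of $\beta$ one at a time. Each crossing has length at least $b\sqrt{\Lambda/K}$, so the segment has length at least $b\sqrt{\Lambda K}$.

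The planner can instead move all inputs at once, each at constant speed in its own arc length. This path has length at most $\frac12+b\sqrt\Lambda$.

Apply (6), and let $\epsilon\to0$, $r\to0$ and $\Lambda\to\infty$, in that order. In the limit, the ratio of release counts is at least $\sqrt K$. Since $K$ is arbitrary, this proves (b). ∎
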